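\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\large\bf THE SINGLE RING THEOREM FOR COMPLEX MATRICES:\\
a short proof from the gas of eigenvalues}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give an elementary proof of the Single Ring Theorem of Feinberg and Zee, including their equation for the integrated density of eigenvalues. It applies to any ensemble of complex $N\times N$ matrices $\phi$ that is invariant under left and right unitary multiplication, provided the empirical distribution of singular values converges weakly in probability to a non-random probability measure. No boundedness, moment or regularity condition is needed. For an invertible matrix with this invariance, the unordered moduli of the eigenvalues have the same law as the unordered Gram--Schmidt lengths of the columns. We deduce that, given the singular values, $\log|\det(z-\phi)|^2$ differs from the maximum of an explicit concave function of one variable by $O(\log N)$ in mean. The maximizer is the integrated density, and its strict monotonicity rules out a second ring. The proof uses no smallest singular value estimate, no resolvent analysis and no free probability.
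\end{abstract}

\section{Introduction}

The eigenvalues of a large complex Gaussian matrix fill a disk \cite{gin}. Feinberg and Zee \cite{fz} asked what replaces this disk in the ensembles
\begin{equation}\label{prob}
P(\phi)=\frac1Z\,e^{-N\tr V(\phi^\dagger\phi)},
\end{equation}
where $V$ is a non-constant real polynomial with positive leading coefficient. Let $\nu$ be the limiting eigenvalue distribution of the hermitian matrix $\phi^\dagger\phi$, and let $F(w)=\int d\nu(s)/(w-s)$. They found that the fraction $\gamma(r)$ of eigenvalues of $\phi$ in the disk $|z|\le r$ obeys
\begin{equation}\label{FZ}
r^2F\!\left(\frac{\gamma r^2}{\gamma-1}\right)-\gamma+1=0
\end{equation}
wherever $0<\gamma<1$. They concluded that the eigenvalues fill one disk or one annulus, however many intervals make up the support of $\nu$. This is the Single Ring Theorem. The radii of the ring,
\begin{equation}\label{radii}
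r_1=\left(\int\frac{d\nu(s)}{s}\right)^{-1/2},\qquad
r_2=\left(\int s\,d\nu(s)\right)^{1/2},
\end{equation}
were given in \cite{hl,fsz}.

The derivation in \cite{fz} sums planar diagrams and leaves questions of convergence open. The first rigorous proof is due to Guionnet, Krishnapur and Zeitouni \cite{gkz}, and it has three substantial parts. Schwinger--Dyson equations and concentration on the unitary group control a hermitized resolvent close to the real axis. A separate estimate controls the smallest singular value of $z-\phi$. Finally, the shape of the limit is taken from the work of Haagerup and Larsen \cite{hl} in free probability (extended to unbounded operators in \cite{hs}). Later papers removed technical hypotheses \cite{rv,bd,hz} and reached local scales \cite{bg,bes} within this scheme. In particular, Ho and Zhong \cite{hz} treat uniformly bounded singular values with no regularity assumption. For the mean density there is also an exact finite $N$ formula \cite{wf}, which Bogomolny \cite{bog} analyzed by a saddle point method.

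In this paper we prove the theorem without any of these three parts. We call a complex random matrix \emph{invariant} if its law is unchanged by left and by right multiplication with fixed unitary matrices. We assume only that $\phi$ is invariant, and that the empirical eigenvalue distribution of $\phi^\dagger\phi$ converges weakly in probability to a non-random probability measure $\nu$. This covers (\ref{prob}) for every $V$ as above. We show that the empirical eigenvalue distribution of $\phi$, and hence also its average, converges to the measure described by (\ref{FZ}) and (\ref{radii}). The precise statement is in Section 5. The tools are two classical Jacobians, the Cauchy--Binet formula and Jensen's inequality. Like \cite{fz}, and unlike \cite{gkz}, we do not treat real matrices.

The closest earlier work is that of Fyodorov and Khoruzhenko \cite{fk}. They computed $\av{|\det(z-\phi)|^2}$, observed that its logarithm reproduces the Feinberg--Zee density, and asked when the logarithm may be interchanged with the average. Our upper bound is their formula. We add a matching lower bound, which justifies the interchange up to $O(\log N)$ for any prescribed singular values. Han and Song \cite{han} have recently justified such an interchange for matrices with independent entries, by a different method based on fourth moments and concentration.

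The lower bound rests on an identity for the moduli of the eigenvalues. In the Gaussian case this is Kostlan's theorem \cite{kos}, and in general it is implicit in the formulas of Kieburg and K\"osters \cite[Section 2]{kk}. The inequality that we extract from it is a form of the Dedieu--Shub inequality \cite{ds} for Lyapunov exponents. We prove all of these statements below. What appears to be new is that one application of Cauchy--Binet makes the two bounds meet, and that this proves the whole theorem.

Throughout, $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $\phi$ and $s_1,\dots,s_N$ are those of $\phi^\dagger\phi$. We write
\[
\mu_N=\frac1N\sum_j\delta_{\lambda_j},\qquad \nu_N=\frac1N\sum_j\delta_{s_j},\qquad r=|z|,
\]
and angle brackets denote expectation.

\section{The Radii in the Gas of Eigenvalues}

Feinberg and Zee \cite[Section 2]{fz} asked for a derivation of their results from the joint density of the eigenvalues. The obstacle was an integral over the remaining degrees of freedom of $\phi$, which they could not evaluate. We shall not need its value, because the same integral occurs in a much easier problem.

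For invertible $\phi$, write $\phi=QR$ with $Q$ unitary and $R$ upper triangular with positive diagonal entries $R_1,\dots,R_N$. Thus $R_j$ is the distance from the $j$th column of $\phi$ to the span of the preceding columns. We claim that \emph{if $\phi$ is invariant and almost surely invertible, then}
\begin{equation}\label{kostlan}
\{|\lambda_1|,\dots,|\lambda_N|\}\ \overset{\rm law}{=}\ \{R_1,\dots,R_N\}
\end{equation}
\emph{as unordered lists.}

To prove this, suppose first that $\phi$ has an invariant density $P$. Put
\[
W(\lambda)=\int P\big(\diag(\lambda)+S\big)\,dS ,
\]
where $S$ runs over the strictly upper triangular complex matrices. Multiplication by a diagonal unitary matrix preserves both $P$ and $dS$, so $W$ depends only on the moduli $t_j=|\lambda_j|$.

We now use the Jacobians of the Schur and $QR$ decompositions, which are recalled with proof in the Appendix. The eigenvalues, listed in uniformly random order, have a density on $\mathbb C^N$ proportional to
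\begin{equation}\label{schur}
|\Delta(\lambda)|^2\,W(\lambda),\qquad \Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j).
\end{equation}
Since the order is random, $W$ is symmetric almost everywhere. The vector $(R_1,\dots,R_N)$ has a density on $(0,\infty)^N$ proportional to
\begin{equation}\label{qr}
W(t)\prod_j t_j^{2(N-j)+1}.
\end{equation}

Expand $\Delta(\lambda)=\sum_\sigma\operatorname{sgn}(\sigma)\prod_j\lambda_{\sigma(j)}^{N-j}$ and integrate (\ref{schur}) over the phases of the $\lambda_j$. Distinct monomials are orthogonal, and $d^2\lambda_j=t_j\,dt_j\,d\theta_j$. The moduli therefore have a density proportional to
\[
W(t)\sum_\sigma\prod_j t_{\sigma(j)}^{2(N-j)+1}.
\]
This is the symmetrization of (\ref{qr}), which proves (\ref{kostlan}).

If $\phi$ has no density, apply the result to $\phi+\epsilon G$, where $G$ is an independent matrix of independent standard complex Gaussians, and let $\epsilon\to0$. Both lists in (\ref{kostlan}) are continuous functions on the invertible matrices, so the identity passes to the limit.

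\section{The Characteristic Polynomial}

In this section we fix $z\ne0$ and condition on $s_1,\dots,s_N\ge0$, which are arbitrary. By invariance we may take
\[
\phi=U'DU,\qquad D=\diag(\sqrt{s_1},\dots,\sqrt{s_N}),
\]
with $U$ and $U'$ independent Haar unitary matrices. Define
\begin{equation}\label{M}
\Pi(\gamma)=\prod_{i=1}^N\big[\gamma r^2+(1-\gamma)s_i\big],\qquad
M=\max_{0\le\gamma\le1}\Pi(\gamma)\ \ge\ r^{2N}.
\end{equation}
We shall prove that
\begin{equation}\label{key}
\av{\,\Big|\log|\det(z-\phi)|^2-\log M\Big|\,}\le4\log(N+2).
\end{equation}

For $I\subset\{1,\dots,N\}$ let $s_I=\prod_{i\in I}s_i$, and set
\[
e_k=\sum_{|I|=k}s_I,\qquad a_k=r^{2(N-k)}\,e_k\Big/\binom Nk .
\]
Multiplying out the product in (\ref{M}) gives $\Pi(\gamma)=\sum_{k=0}^N a_k\binom Nk\gamma^{N-k}(1-\gamma)^k$. The binomial weights add up to one, and each has integral $1/(N+1)$ over $[0,1]$. Hence
\begin{equation}\label{bern}
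M\le\max_k a_k,\qquad \sum_k a_k=(N+1)\int_0^1\Pi(\gamma)\,d\gamma\le(N+1)M .
\end{equation}

Let $U_{IJ}$ be the submatrix of $U$ with rows $I$ and columns $J$, where $|I|=|J|=k$. Permuting rows and columns shows that the variables $|\det U_{IJ}|^2$ all have the same law. By Cauchy--Binet their sum over $I$ is one, so each has mean $1/\binom Nk$.

\subsection{The Upper Bound}

The matrix $\phi$ is conjugate to $DUU'$, which has the law of $DU$, and
\[
\det(z-DU)=\sum_I(-1)^{|I|}z^{N-|I|}\sqrt{s_I}\,\det U_{II}.
\]
The terms with $I\neq J$ are orthogonal, as one sees by changing the sign of a column of $U$ whose index lies in just one of the two sets. We obtain the formula of \cite{fk}, and with (\ref{bern}) the bound
\begin{equation}\label{upper}
\av{|\det(z-\phi)|^2}=\sum_k a_k\le(N+1)M .
\end{equation}

\subsection{The Lower Bound}

Assume for the moment that all $s_i>0$. The matrices $\phi$ and $e^{i\alpha}\phi$ have the same law, and the average of $\log|z-e^{i\alpha}\lambda|$ over $\alpha$ is $\log\max(r,|\lambda|)$. Together with (\ref{kostlan}) this gives, for every $0\le k\le N$,
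\begin{align}
\av{\log|\det(z-\phi)|^2}&=\Big\langle\sum_j\log\max(r^2,|\lambda_j|^2)\Big\rangle\label{jensen}\\
&=\Big\langle\sum_j\log\max(r^2,R_j^2)\Big\rangle
\ \ge\ \log r^{2(N-k)}+\av{\log (R_1^2\cdots R_k^2)}.\label{DS}
\end{align}
The product $R_1^2\cdots R_k^2$ is the Gram determinant of the first $k$ columns of $DU$. By Cauchy--Binet it equals $\sum_{|I|=k}s_I|\det U_{IK}|^2$, where $K=\{1,\dots,k\}$. Concavity of the logarithm, with the weights $s_I/e_k$, yields
\begin{equation}\label{CB}
\av{\log (R_1^2\cdots R_k^2)}\ge\log e_k+\av{\log|\det U_{KK}|^2}.
\end{equation}

The last average no longer involves the $s_i$, and it is evaluated in a standard way. Generate the first $k$ columns of $U$ by applying Gram--Schmidt to an $N\times k$ standard complex Gaussian matrix $G$. If $G_0$ is the top $k\times k$ block of $G$, then $|\det U_{KK}|^2=\det(G_0^\dagger G_0)/\det(G^\dagger G)$. The Gram determinant of $k$ independent standard Gaussian vectors in $\mathbb C^n$ is a product of squared distances, which are gamma variables of shapes $n,n-1,\dots,n-k+1$. The mean logarithm of a gamma variable of shape $m$ is $\psi(m)=\Gamma'(m)/\Gamma(m)$, and convexity of $\log\Gamma$ gives $\psi(m)\le\log m\le\psi(m+1)=\psi(m)+1/m$. Therefore
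\begin{equation}\label{minor}
\av{\log|\det U_{KK}|^2}=\sum_{j=1}^k\big[\psi(j)-\psi(N-k+j)\big]
\ge-\log\binom Nk-\sum_{j=1}^k\frac1j .
\end{equation}

By (\ref{CB}) and (\ref{minor}), the right side of (\ref{DS}) is at least $\log a_k-1-\log N$. Choosing the best $k$ and using (\ref{bern}), we find
\begin{equation}\label{lower}
\av{\log|\det(z-\phi)|^2}\ge\log M-1-\log N .
\end{equation}
Equation (\ref{jensen}) holds for all $s_i\ge0$, and both its right side and $\log M$ are continuous in the $s_i$. So (\ref{lower}) remains true when some $s_i$ vanish.

To finish, put $X=\log|\det(z-\phi)|^2-\log M$. We have shown that $\av{e^X}\le N+1$ and $\av X\ge-1-\log N$. Since $|X|\le2\log(1+e^X)-X$, Jensen's inequality gives
\[
\av{|X|}\le2\log(N+2)+1+\log N\le4\log(N+2),
\]
which is (\ref{key}).

\section{The Large $N$ Limit}

The bound (\ref{key}) does not depend on the $s_i$, so it also holds when they are random. It remains to let $N\to\infty$ in $M$. For a probability measure $\nu$ on $[0,\infty)$ and $r>0$, define
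\begin{equation}\label{Phi}
L_\nu(\gamma,r)=\int\log\frac{\gamma r^2+(1-\gamma)s}{1+s}\,d\nu(s),\qquad
\Phi_\nu(r)=\sup_{0\le\gamma\le1}L_\nu(\gamma,r).
\end{equation}
The denominator is there only to avoid moment assumptions. We have
\[
\frac1N\log M=\Phi_{\nu_N}(r)+c_N,
\]
where $c_N=\int\log(1+s)\,d\nu_N$ does not depend on $z$. The fraction in (\ref{Phi}) is at most $\max(r^2,1)$, and at $\gamma=\frac12$ it is at least $\frac12\min(r^2,1)$. Thus, for every $\nu$,
\begin{equation}\label{dom}
|\Phi_\nu(r)|\le|\log r^2|+\log2 .
\end{equation}

For fixed $r$, the map $\nu\mapsto\Phi_\nu(r)$ is weakly continuous. Indeed, let $m\ge3$ be an integer and $\theta=1-2/m$. For any $\gamma\in[0,1]$, the open interval $(\theta\gamma,\theta\gamma+2/m)$ contains a point $\gamma'=l/m$ with $l$ an integer and $0<l<m$. Then $\gamma'\ge\theta\gamma$ and $1-\gamma'\ge\theta(1-\gamma)$, so that
\[
0\le\Phi_\nu(r)-\max_{0<l<m}L_\nu(l/m,r)\le-\log\theta
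\]
uniformly in $\nu$. Each $L_\nu(l/m,r)$ is the integral of a bounded continuous function of $s$, and continuity follows on letting $m\to\infty$.

Now suppose that $\nu_N\to\nu$ weakly in probability, with $\nu$ non-random. By continuity and (\ref{dom}), $\av{|\Phi_{\nu_N}(r)-\Phi_\nu(r)|}\to0$. With (\ref{key}) we conclude that
\[
\av{\,\Big|\frac1N\log|\det(z-\phi)|^2-c_N-\Phi_\nu(|z|)\Big|\,}\longrightarrow0
\]
for every $z\neq0$. The left side is at most $2|\log r^2|$ plus an absolute constant, which is locally integrable in the plane. For a smooth function $f$ of compact support,
\[
\int f\,d\mu_N=\frac1{4\pi N}\int\nabla^2f(z)\,\log|\det(z-\phi)|^2\,d^2z ,
\]
and $c_N$ does not contribute because $\int\nabla^2f\,d^2z=0$. By dominated convergence,
\begin{equation}\label{limit}
\int f\,d\mu_N\longrightarrow\frac1{4\pi}\int\nabla^2f(z)\,\Phi_\nu(|z|)\,d^2z\qquad\text{in mean.}
\end{equation}

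\section{The Shape of the Distribution: the Single Ring Theorem}

Only calculus in the variable $\gamma$ is left. We first state the result in full. In (\ref{radii}) we allow $r_1=0$ and $r_2=\infty$.

\medskip\noindent
{\bf Single Ring Theorem.} {\it For each $N$, let $\phi$ be an invariant complex $N\times N$ random matrix. Suppose that $\nu_N$ converges weakly in probability to a non-random probability measure $\nu$ on $[0,\infty)$. Then $\mu_N$ converges weakly in probability to a rotation invariant probability measure $\mu$, whose support is
\[
\{z\in\mathbb C:\ r_1\le|z|\le r_2\}.
\]
If $\nu$ is not a point mass, then $r_1<r_2$, the function $\gamma(r)=\mu(\{|z|\le r\})$ is continuous for $r>0$, and $\mu(\{0\})=\nu(\{0\})$. In that case, for $r_1<r<r_2$, the number $\gamma(r)$ is the unique root of {\rm(\ref{FZ})} in $(0,1)$, and $\mu$ has the positive real analytic density {\rm(\ref{rho})} below.}

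\subsection{The Maximizer is the Integrated Density}

If $\nu=\delta_c$, then $\Phi_\nu(r)=\log\max(r^2,c)$ up to a constant. This is the potential of the uniform measure on the circle of radius $\sqrt c=r_1=r_2$, and (\ref{limit}) proves the theorem.

Assume from now on that $\nu$ is not a point mass. Then $r_1<r_2$ by Cauchy--Schwarz. For $0<\gamma<1$ write $q=\gamma r^2+(1-\gamma)s$ and
\begin{equation}\label{h}
h(\gamma,r)=\frac{\partial L_\nu}{\partial\gamma}=\int\frac{r^2-s}{q}\,d\nu
=\frac1{1-\gamma}\left[\int\frac{r^2}{q}\,d\nu-1\right].
\end{equation}
The left side of (\ref{FZ}) equals $-(1-\gamma)^2h$. In other words, the Feinberg--Zee equation says that $L_\nu$ is stationary in $\gamma$.

The integrands in (\ref{h}) are bounded in $s$, uniformly in a complex neighborhood of each $(\gamma,r)$. So $h$ is real analytic, and
\begin{equation}\label{signs}
\frac{\partial h}{\partial\gamma}=-\int\frac{(r^2-s)^2}{q^2}\,d\nu<0,\qquad
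\frac{\partial h}{\partial(r^2)}=\int\frac{s}{q^2}\,d\nu>0 .
\end{equation}
By monotone convergence,
\[
h(0+,r)=\frac{r^2}{r_1^2}-1,\qquad h(1-,r)=1-\frac{r_2^2}{r^2}.
\]
By concavity and Fatou's lemma, $L_\nu$ is continuous in $\gamma$ at the two end points, the value $-\infty$ being allowed. It therefore has a unique maximizer, which we call $\gamma(r)$. The maximizer is $0$ for $r\le r_1$, it is $1$ for $r\ge r_2$, and in between it is the unique zero of $h$.

For each $t\in(0,1)$, the difference $\gamma(r)-t$ has the sign of $h(t,r)$. Since $h(t,r)$ is continuous and increasing in $r$, the function $\gamma(r)$ is continuous and non-decreasing. At $\gamma=t$, the last integral in (\ref{h}) tends to $1/t$ as $r\to\infty$ and to $\nu(\{0\})/t$ as $r\to0$. Hence
\[
\gamma(\infty)=1,\qquad\gamma(0+)=\nu(\{0\}).
\]
We may thus define $\mu$ as the rotation invariant probability measure that gives mass $\gamma(r)$ to the disk $|z|\le r$. By (\ref{signs}) and the implicit function theorem, its density in the ring $r_1<r<r_2$ is
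\begin{equation}\label{rho}
\rho(z)=\frac1\pi\frac{d\gamma}{d(r^2)}
=\frac1\pi\,\frac{\int s\,q^{-2}\,d\nu}{\int(r^2-s)^2\,q^{-2}\,d\nu}>0 ,
\end{equation}
with $q$ evaluated at $\gamma=\gamma(r)$. There is consequently no void between $r_1$ and $r_2$, whatever gaps the support of $\nu$ may have.

It remains to identify $\mu$ with the limit in (\ref{limit}). Inside the ring, stationarity and (\ref{h}) give
\[
r\,\Phi_\nu'(r)=2\gamma(r)\int\frac{r^2}{q}\,d\nu=2\gamma(r).
\]
The relation $r\Phi_\nu'=2\gamma$ also holds for $r<r_1$, where $\Phi_\nu$ is constant, and for $r>r_2$, where $\Phi_\nu-\log r^2$ is constant. Moreover $\Phi_\nu$ is continuous, because (\ref{Phi}) shows that it is $1$-Lipschitz in $\log r^2$. Let $\bar f(r)$ be the angular average of $f$. We integrate by parts, the boundary term at $0$ vanishing by (\ref{dom}):
\begin{equation}\label{gauss}
\frac1{4\pi}\int\nabla^2f\;\Phi_\nu\,d^2z
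=\frac12\int_0^\infty(r\bar f\,')'\,\Phi_\nu\,dr
=-\int_0^\infty\bar f\,'\,\gamma\,dr=\int f\,d\mu .
\end{equation}
By (\ref{limit}), $\int f\,d\mu_N\to\int f\,d\mu$ in mean for every smooth $f$ of compact support. Since $\mu$ has total mass one, this extends to all bounded continuous $f$. The theorem is proved, and the averaged distribution $\av{\mu_N}$ converges to $\mu$ as well. \hfill$\square$

\subsection{Polynomial Potentials}

The ensemble (\ref{prob}) is invariant, and its $s_i$ have a joint density on $[0,\infty)^N$ proportional to $\Delta(s)^2e^{-N\sum_iV(s_i)}$. As in \cite{fz} and \cite{gkz}, the limit of this one dimensional gas is taken from the hermitian theory. The standard result is that $\nu_N$ converges weakly in probability to the unique minimizer $\nu$ of
\[
\int V\,d\nu-\iint\log|s-s'|\,d\nu(s)\,d\nu(s')
\]
among probability measures on $[0,\infty)$, and that $\nu$ has compact support and finite logarithmic energy (\cite[Section 5.5]{hp}, \cite[Theorem I.1.3]{st}).

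In particular $\nu$ has no atoms. The theorem therefore applies with $0\le r_1<r_2<\infty$, and $\mu$ is absolutely continuous. Its support is a disk if $\int d\nu/s=\infty$ and an annulus otherwise. This is the assertion of Feinberg and Zee, for every non-constant real polynomial $V$ with positive leading coefficient.

As a check, take the quartic ensemble $V(s)=gs^2-2\kappa s$ with $g>0$ and $\kappa>\sqrt{2g}$. Here $\nu$ is a semicircle law of mean $\kappa/g$ and variance $1/(2g)$, so that $w=\kappa/g+F/(2g)+1/F$. Inserting $w=\gamma r^2/(\gamma-1)$ and $F=(\gamma-1)/r^2$ from (\ref{FZ}), we get
\[
\gamma(r)=1-2\kappa r^2+2gr^4,\qquad
r_1^2=\frac{\kappa+\sqrt{\kappa^2-2g}}{2g},\qquad r_2^2=\frac\kappa g .
\]
This is the annular phase of \cite[Section 5.2]{fz}.

\subsection{A Bound at Finite $N$}

The proof also gives a rate. Let $\hat\mu_N$ be the measure $\mu$ constructed from $\nu_N$ in place of $\nu$. For any invariant complex $\phi$ and any smooth $f$ of compact support, (\ref{key}) and (\ref{gauss}) give
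\[
\av{\,\Big|\int f\,d\mu_N-\int f\,d\hat\mu_N\Big|\,}\le\frac{\log(N+2)}{\pi N}\int|\nabla^2f|\,d^2z .
\]
This is a bound in mean only, whereas the bulk estimate of \cite{bes} holds with very high probability. On the other hand, it is valid at the edges of the ring and needs no assumption on the singular values.

\section*{Appendix: A Note on the Two Jacobians}

Formulas (\ref{schur}) and (\ref{qr}) are classical; see for instance \cite[Remark 2.1]{kk}. We recall the usual derivation. In both cases $Q$ is unitary, and $A=Q^\dagger dQ$ is anti-hermitian.

In the Schur decomposition $\phi=QTQ^\dagger$ we have $T=\diag(\lambda)+S$, and $Q$ runs over representatives of $U(N)/U(1)^N$. A matrix with distinct eigenvalues has exactly one such decomposition for each ordering of its eigenvalues, because the first $k$ columns of $Q$ must span the sum of the first $k$ eigenspaces. Now
\[
Q^\dagger\,d\phi\,Q=dT+AT-TA .
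\]
For $i>j$, the $(i,j)$ entry is $(\lambda_j-\lambda_i)A_{ij}$ plus a combination of entries of $A$ that lie farther below the diagonal. Each remaining entry is $dT_{ij}$ plus terms in $A$. The change of variables is thus triangular, with real Jacobian $|\Delta(\lambda)|^2$. Since $P(\phi)=P(T)$, integration over $Q$ and $S$ gives (\ref{schur}).

The decomposition $\phi=QR$ is one to one on the invertible matrices, and
\[
Q^\dagger\,d\phi=dR+AR .
\]
For $i\ge j$, the $(i,j)$ entry of $AR$ is $A_{ij}R_j$ plus a combination of entries of $A$ farther to the left. Column $j$ contains $N-j$ complex variables $A_{ij}$ with $i>j$. It also contains the imaginary variable $A_{jj}$, while $dR_j$ is real. The change of variables is again triangular, with Jacobian $\prod_jR_j^{2(N-j)+1}$. Since $P(\phi)=P(R)$, integration over $Q$ and the off-diagonal part of $R$ gives (\ref{qr}).

\end{document}
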